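# Sharp limits on borrowing strength across Gaussian graphical models observed on the same individuals

Claude

*Autonomous unpublished manuscript*

## Abstract

Gene networks for several tissues are often estimated jointly from a single group of donors, with the dependence between tissues unknown. We determine how many individuals $n$ are then needed to recover the union of $T$ Gaussian graphical models on $p$ genes, assuming bounded eigenvalues and bounded union degree. A procedure must report no false edge and must find the edges of strength at least $\kappa$ in components that happen to be independent across conditions. If these components are known, a bounded $n$ suffices for fixed $\kappa$ and $T\ge\log p$. We show that not knowing them is costly. For fixed $\kappa\le1/2$ and $T\to\infty$, the sharp threshold is $n\log\{T\min(n,T)\}=4\log p$ under jointly Gaussian dependence, provided that $n$ exceeds a constant determined by the degree. Under arbitrary dependence it is $n\operatorname{artanh}\kappa=\log p$. In the latter case we also find the optimal order of $n$ for all $T$ and all $\kappa\in[1/p,1/2]$. The lower bounds apply to every estimator, and hence to every joint sparsity penalty.

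**Keywords:** Gaussian graphical models; joint sparsity; paired samples; minimax lower bound; sparsistency

## 1 Introduction

Expression studies increasingly profile many tissues or cell types. Because regulation networks are sparse and partly conserved, it is natural to fit one Gaussian graphical model (GGM) per condition and let the fits inform each other. The hope is that additional conditions can make up for a shortage of individuals.

Guo et al. (2011) linked the models through a hierarchical penalty, and Danaher et al. (2014) used convex penalties. Chun, Zhang and Zhao (2015) introduced a family of nonconvex penalties $f(\sum_t|\omega^t_{jk}|)$ whose curvature sets the weight given to the common structure. They proved that a local minimizer recovers the union graph under conditions that include $(p+q)\log p=o(n)$, where $q$ counts the union edges. The possible gain from joint estimation was studied by Kolar et al. (2011) for normal means, and by Honorio et al. (2012), Ren et al. (2019), Tran et al. (2020) and Zhang et al. (2021) for GGMs. In the last of these, order $(\log p)/T$ samples per condition suffice under the assumptions made there. All of this theory takes the samples from different conditions to be independent.

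The data of Chun et al. are not of that kind. Their three cell types came from the same 85 donors, a feature that they left for future work. Dependent conditions were later treated by Caballe et al. (2016) and, closest to the present article, by Xie et al. (2016). The latter added a latent vector shared by all tissues of an individual and proved consistency, again for $(p+q)\log p=o(n)$. To our knowledge, it has not been determined how much joint estimation can gain in graph recovery when the dependence is unknown.

We answer this question with matching lower and upper bounds for well-conditioned models of bounded union degree. Nothing can be gained if all conditions are copies of one another, so we require a procedure to find only edges for which the conditions do supply fresh information. The obstacle is then that a few dependent pairs of genes without an edge look, by chance, like independent pairs with one. As a result, $T$ conditions reduce the sample size by a factor of order $\log T$ in the jointly Gaussian case, and by at most order $1/\kappa$ in general.

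Section 2 sets up the problem, constructs the examples, and presents the procedures and theorems. Section 3 draws consequences for study design, and Section 4 concludes. Proofs are in the Appendix.

## 2 Estimation of the union graph from paired samples

We first fix the model and then construct null pairs that imitate a common edge.

### 2.1 Brief review of multiple GGMs

Individual $i$ supplies $(X^{1,i},\dots,X^{T,i})$, where $X^{t,i}\sim N_p(0,\Sigma^t)$ and $\Omega^t=(\Sigma^t)^{-1}=(\omega^t_{jk})$. The $n$ individuals are independent and identically distributed, and we drop $i$ when it plays no role. A *model* is any joint law with these marginals. It is *jointly Gaussian* if the whole $pT$-vector is normal, possibly degenerate. We write $u'$ for a transpose, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

The union graph has edge set $E=\{\{j,k\}:j\neq k,\ \omega^t_{jk}\ne0\text{ for some }t\}$ and neighborhoods $\mathcal N_j$. Throughout, $\xi\ge2$ and $d\ge1$ are fixed, and we impose two regularity conditions.

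1. The eigenvalues of every $\Omega^t$ lie in $[1/\xi,\xi]$.
2. $|\mathcal N_j|\le d$ for every $j$.

Let $\sigma^t_{jk|S}$ and $\rho^t_{jk|S}$ be the covariance and correlation of genes $j$ and $k$ given the genes in $S$, within condition $t$. Write $\rho^t_{jk}$ when $S$ consists of all other genes. If $\mathcal N_j\subseteq S\cup\{k\}$, regressing $X^t_j$ on $S\cup\{k\}$ gives

$$\frac{(\rho^t_{jk|S})^2}{1-(\rho^t_{jk|S})^2}=\frac{(\omega^t_{jk})^2\,\sigma^t_{kk|S}}{\omega^t_{jj}}.\tag{1}$$

For such $S$ it follows that $|\rho^t_{jk|S}|\ge|\rho^t_{jk}|$, and that both vanish when $\{j,k\}\notin E$.

For $0<\kappa\le1/2$, an edge is *strong* if $T^{-1}\sum_t(\rho^t_{jk})^2\ge\kappa^2$. Its weight and sign may vary with $t$, and it may be absent in some conditions. We consider two target sets.

- The *effective number of conditions* of gene $l$ is $R_l=T/\|C_l\|$, where $C_l$ is the correlation matrix of $(X^1_l,\dots,X^T_l)$. It equals $T$ under independence and $1$ for identical copies. The set $E_R$ consists of the strong edges having an endpoint $j$ with $R_l\ge R$ for all $l\in\mathcal N_j\cup\{j\}$.
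- A connected component $\mathcal K$ of the union graph is *decoupled* if $X^1_{\mathcal K},\dots,X^T_{\mathcal K}$ and $(X^t_{\mathcal K^c})_{t\le T}$ are mutually independent. The set $E_*$ consists of the strong edges in decoupled components. Thus $E_*\subseteq E_T$.

For a target $F$, equal to $E_R$ or $E_*$, and a class of models, consider

$$\sup_{\hat E}\ \inf_{\text{models}}\ \Pr(F\subseteq\hat E\subseteq E).\tag{2}$$

Estimators may use $\xi,d,\kappa,R$, but they are not told which genes are dependent. Recovery of $F$ is *possible* if (2) tends to 1 as $p\to\infty$, and *impossible* if it tends to 0. When $F=E$, the event in (2) is the group-level sparsistency of Chun et al.

### 2.2 Null pairs that imitate a common edge

Take two genes. In the *edge model* the conditions are independent, each with the bivariate normal density $\varphi_\kappa$ of unit variances and correlation $\kappa$. Let $q_\kappa$ be the density of $N_2(0,(1+\kappa)I)$, which has no edge. With $z=\operatorname{artanh}\kappa$,

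$$\frac{\varphi_\kappa(x,y)}{q_\kappa(x,y)}=\exp\Big\{z-\frac{\kappa(x-y)^2}{2(1-\kappa^2)}\Big\}.\tag{3}$$

Both of the following null models have marginal $q_\kappa$ in every condition.

1. **A hidden factor.** Fix signs $u_1,\dots,u_T$. Add $\sqrt\kappa\,u_tZ\,(1,-1)$ to condition $t$ of the edge model, where $Z\sim N(0,1)$ is drawn once per individual. This model is jointly Gaussian. With equal signs, the factor is a systemic effect of the type used by Xie et al. (2016).
2. **Two types of individual.** By (3), $r=(q_\kappa-e^{-z}\varphi_\kappa)/(1-e^{-z})$ is a density. Give an individual the law $e^{-z}\varphi_\kappa^{\otimes T}+(1-e^{-z})r^{\otimes T}$. Hiding a correction in a rare component is an idea that goes back to Bahadur and Savage (1956).

Write $\alpha(P,Q)=\int\min(dP,dQ)$ for the overlap of two laws.

**Proposition 1.** *Let $P$ be the law of $n$ individuals under the edge model. Let $Q_1$ be their law under the first null model, averaged over uniform signs $u$, and let $Q_2$ be their law under the second. Then, for all $n$ and $T$,*

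$$\alpha(P,Q_1)\ge\tfrac12\Big\{20\sqrt{T\min(n,T)}\Big\}^{-n/2},\qquad \alpha(P,Q_2)\ge e^{-n\operatorname{artanh}\kappa}.$$

There is room for about $p/2$ such pairs, so recovery fails once the overlap is much larger than $1/p$. The procedures below show that these examples are asymptotically the worst possible.

### 2.3 Algorithms

The constants $\gamma,\delta,m,h_1,C_0$ are specified in the proofs. As in Misra et al. (2020) and Tran et al. (2020), we search exhaustively over small conditioning sets.

**Algorithm 1 (jointly Gaussian models).** Put $H=\sqrt{R\min(n,R)}$. For a symmetric matrix, let $\operatorname{sp}$ denote its largest minus its smallest eigenvalue.

1. Let $Y_l$ be the $n\times T$ data matrix of gene $l$. Retain $l$ if $\operatorname{sp}(Y_lY_l')\le\tau:=nTH^{\gamma-1}$.
2. For distinct $j,k\notin B$ with $|B|\le d$, let $(a_i)$ list $j$ followed by $B$, and let $(b_i)$ list $k$ followed by $B$. Define
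$$D(j,k|B)=T^{-1}\sum_t\big\{\det(\Sigma^t_{a_ib_{i'}})_{i,i'}\big\}^2 .$$
Split the individuals into blocks of size $2d+2$. In each block, multiply $\det(X^{t,i}_{a_i}X^{t,i}_{b_{i'}})_{i,i'}$ by a copy computed from other individuals of the block, and average over $t$. Let $\hat D(j,k|B)$ be the median over blocks.
3. Report $\{j,k\}$ if, for one of its orderings, some $B\ni k$ with $j\notin B$ and $|B|\le d$ has the following properties: all genes of $B\cup\{j\}$ are retained; $\hat D(j,l|B)\le\delta$ for all $l\notin B\cup\{j\}$; and $\hat D(j,k|B\setminus\{k\})\ge\sqrt\delta$.

For arbitrary dependence we use *triples* $(j,k,S)$ with distinct $j,k\notin S$ and $|S|\le2d$. For a given $(j,k)$, the set $B$ now ranges over sets of at most $d$ other genes. Split the individuals into blocks of size $m+2d$. In each block, take the first $m+|S|$ individuals and regress genes $j$ and $k$ on $S$ in condition $t$, without an intercept. Let $r^t$ be the cosine of the angle between the two residual vectors.

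**Algorithm 2 (fixed $\kappa$, many conditions).** For each triple and block, let $g$ be the fraction of conditions with $|r^t|\ge1-1/m$.

1. Let $\hat h$ be the average of $g$ over the first $\lceil\delta N\rceil$ of the $N$ blocks. For each $(j,k,B)$, let $S(B)$ maximize $\hat h(j,k,S)$ over $S\supseteq B$.
2. Call $(j,k)$ a candidate if $\hat h(j,k,S(B))\ge3h_1$ for all $B$. If a gene $j$ has more than $d$ candidates $(j,k)$, discard them.
3. Report a candidate if, for every $B$, the triple $(j,k,S(B))$ has $g\ge h_1$ in at least a fraction $1-\delta$ of the remaining blocks.

Averaging over conditions is valid under any dependence for the same reason as averaging e-values (Vovk and Wang, 2021).

**Algorithm 3 (general $\kappa$ and $T$).** Take $m=1$, so that $r^t=\pm1$. Use $2N$ blocks, and put $L=(2d+8)\log p$.

1. For each triple, arrange the vectors $T^{-1/2}(r^1,\dots,r^T)$ of the blocks as the rows of two $N\times T$ matrices $V$ and $W$. Compute
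$$U=\mathbf 1'VW'\mathbf 1,\qquad\Psi=\sqrt L\,\|VW'\|_F+L(\|V\|^2+\|W\|^2+L).\tag{4}$$
2. Report $\{j,k\}$ if, for one of its orderings, every $B$ is contained in some $S$ with $U>C_0\Psi$.

### 2.4 Thresholds for sparsistency

In all three theorems $p\to\infty$, and the models satisfy regularity conditions 1 and 2.

**Theorem 1.** *Fix $\kappa\in(0,1/2]$ and $\varepsilon\in(0,1)$, and let $T\ge R\to\infty$. Over jointly Gaussian models, recovery of $E_R$ is*

*(a) impossible if $n\log\{R\min(n,R)\}\le4(1-\varepsilon)\log p$;*

*(b) possible if $n\log\{R\min(n,R)\}\ge4(1+\varepsilon)\log p$ and $n\ge2d+2$.*

*Both statements also hold for $E_*$, with $R=T$.*

**Theorem 2.** *Fix $\kappa\in(0,1/2]$ and $\varepsilon\in(0,1)$. Over all models, recovery of $E_*$ is*

*(a) impossible if $n\operatorname{artanh}\kappa\le(1-\varepsilon)\log p$, whatever $T$ is;*

*(b) possible if $n\operatorname{artanh}\kappa\ge(1+\varepsilon)\log p$ and $T\to\infty$.*

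In this sense the information in one individual, observed under unlimited conditions, is exactly Fisher's $z$-transform of the edge strength. Neither threshold depends on $d$ or $\xi$.

**Theorem 3.** *Let $T\ge1$ and $\kappa\in[1/p,1/2]$ vary arbitrarily with $p$, and put*

$$n_0=\frac1{\kappa^2}\Big(\sqrt{\frac{\log p}T}+\frac{\log p}T\Big),\qquad n_*=n_0+\frac{\log p}\kappa .$$

*There are $c,C>0$, depending only on $d$, such that over all models recovery of $E_*$ is*

*(a) impossible if $n\le cn_*$;*

*(b) possible if $n\ge Cn_*$;*

*(c) possible if $n\ge C(1+n_0)$ and the estimator is told which genes lie in decoupled components.*

In the models used for the lower bounds, all $T$ graphs are the same matching and the target equals $E$. For fixed $\kappa$ they satisfy both regularity conditions of Chun et al. Below the thresholds, therefore, no penalty function, tuning rule or choice of local minimizer gives group-level sparsistency uniformly for paired samples.

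## 3 Discussion on study design

For fixed $\kappa$, the theorems give the following numbers of individuals for recovering $E_*$.

| What is known about the dependence | $T=(\log p)^b$, $b\ge1$ | $T=p^b$, $0<b<2/(d+1)$ |
|---|---|---|
| Which components are decoupled | $O(1)$ | $O(1)$ |
| Only that it is jointly Gaussian | $\sim\dfrac{4\log p}{(b+1)\log\log p}$ | threshold at $4/b$ |
| Nothing | $\sim\dfrac{\log p}{\operatorname{artanh}\kappa}$ | $\sim\dfrac{\log p}{\operatorname{artanh}\kappa}$ |

For a large fixed $n$, unknown Gaussian dependence thus raises the number of conditions needed from $O(\log p)$ to $p^{4/n+o(1)}$.

For weak edges, Theorem 3 shows that extra conditions reduce the sample size from order $\kappa^{-2}\log p$ to order $\kappa^{-1}\log p$. The order improves no further once $T\ge\max\{\kappa^{-1},(\kappa^2\log p)^{-1}\}$.

The lower bounds also have a finite-sample form. Take the dimensions of the data of Chun et al., $n=85$ and $p=17{,}945$, and let $\kappa=0.08$. Proposition 1 and Lemma 1 show that (2), taken over all models, is below $0.01$ however many cell types are assayed.

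## 4 Conclusion

When all conditions are measured on the same individuals, the benefit of joint sparsity is limited by the difficulty of verifying that the conditions are not dependent. We have found this limit sharply for many conditions and edges of fixed strength. Under arbitrary dependence we have found it up to constants for every $T$ and $\kappa\in[1/p,1/2]$.

Several restrictions remain. The degree is fixed, the means are known, and our procedures examine $p^{O(d)}$ sets. Under arbitrary dependence our guarantee of power covers only decoupled components. Theorem 1(b) leaves out $n<2d+2$. We also do not know whether a penalized likelihood estimator can attain the thresholds.

## Appendix

Constants $C$ may change from line to line. Besides the Hoeffding and Chernoff bounds, we use four standard facts.

- **(F1)** If $x$ has independent centered entries of sub-Gaussian norm at most $\sigma$, then $|x'Mx-\mathbb Ex'Mx|\le C\sigma^2(\sqrt u\|M\|_F+u\|M\|)$ with probability at least $1-2e^{-u}$. This covers bilinear forms in two independent vectors (Hanson–Wright; Vershynin, 2018, Theorem 6.2.1).
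- **(F2)** An $N\times T$ matrix with such entries has norm at most $C\sigma(\sqrt N+\sqrt T+\sqrt u)$ with probability at least $1-2e^{-u}$ (ibid., Theorem 4.4.5).
- **(F3)** A polynomial $A$ of degree at most $k$ in jointly Gaussian variables satisfies $\|A\|_{L^q}\le C_{k,q}\|A\|_{L^2}$ for every finite $q$ (Janson, 1997, Theorem 5.10).
- **(F4)** If $\chi^2$ is either chi-square divergence between $P$ and $Q$, then $\alpha\ge1-\frac12\sqrt{\chi^2}$ by Cauchy–Schwarz, and $\alpha\ge1/\{2(1+\chi^2)\}$ (Tsybakov, 2009, Lemmas 2.6 and 2.7).

### Proof of Proposition 1

The second bound follows from $Q_2\ge e^{-nz}P$.

For the first, the sums $X_1^{t,i}+X_2^{t,i}$ are independent of the differences and have the same law under $P$ and $Q_1$, so we discard them. The differences, divided by $\sqrt{2(1-\kappa)}$, form an $n\times T$ standard normal matrix $G$ under $P$. Under $Q_1$ they form $G+\zeta Zu'$, where $Z\sim N_n(0,I)$ and $\zeta^2=2\kappa/(1-\kappa)\le2$.

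The density of $N_T(0,I+\zeta^2uu')$ is at least $(1+2T)^{-1/2}$ times that of $N_T(0,I)$. Hence $\alpha\ge(3T)^{-n/2}$, which settles the case $n\ge T$.

For $n<T$, put $s=1/(4\sqrt{nT})$, and let $Q'$ be $Q_1$ conditioned on $\|Z\|^2\le ns$. This event has probability at least $\Pr(Z_1^2\le s)^n\ge(s/5)^{n/2}$. Let $(Z,u)$ and $(\tilde Z,\tilde u)$ be independent draws under the conditioning, and let $\vartheta$ be a coordinate of a uniform unit vector in $\mathbb R^n$. Then

$$1+\chi^2(Q'\|P)=\mathbb E e^{\zeta^2(Z'\tilde Z)(u'\tilde u)}\le\mathbb Ee^{2T(Z'\tilde Z)^2}\le\mathbb Ee^{n\vartheta^2/8}\le(3/4)^{-1/2}.$$

The middle inequality uses rotation invariance. The last is Jensen's inequality, since $\vartheta^2$ times an independent $\chi^2_n$ variable is $\chi^2_1$. By (F4), $\alpha(P,Q')\ge1/2$. Since $Q_1\ge(s/5)^{n/2}Q'$, the bound follows. ∎

### Lemma 1

*Let $P$ be a mixture of sample laws of two-gene models whose edge belongs to the target, and let $Q$ be a mixture of sample laws of two-gene models with no edge. Suppose that all these models are in the class considered. Then (2) is at most $\exp\{-\lfloor p/2\rfloor\alpha(P,Q)/2\}$.*

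**Proof.** Form $\lfloor p/2\rfloor$ independent pairs of genes, adding an independent standard normal gene if $p$ is odd. For each pair toss a fair coin and draw its model from the corresponding mixture. The resulting model is in the class and has $F=E$, so a successful estimator identifies every coin. By independence, the best probability of doing so is

$$\Big\{\tfrac12\int\max(dP,dQ)\Big\}^{\lfloor p/2\rfloor}=(1-\alpha/2)^{\lfloor p/2\rfloor}.\qquad∎$$

The covariance matrices of Section 2.2 have eigenvalues in $[1/2,3/2]$, so Lemma 1 applies to them.

### Proof of Theorem 1

**(a)** Put $b=\lfloor T/R\rfloor$ and $T_0=\lceil T/b\rceil\le3R$. Build the edge model and the first null model on $T_0$ conditions, and repeat each condition at most $b$ times to obtain $T$ conditions. Both genes of the edge model have $R_l\ge R$, and they are decoupled if $R=T$. By Proposition 1,

$$\alpha\ge\tfrac12(60H)^{-n/2}\ge p^{-1+\varepsilon-o(1)},$$

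because $H\to\infty$ and $H^{n/2}\le p^{1-\varepsilon}$. Lemma 1 completes the proof.

**(b)** Now $H^{n/2}\ge p^{1+\varepsilon}$. Run Algorithm 1 with $\gamma=\varepsilon/10$ and with $\delta>0$ so small that

$$2d\xi^{4d+2}\delta<\sqrt\delta-\delta,\qquad\sqrt\delta+\delta\le\xi^{-2d-2}\kappa^2.\tag{5}$$

Let $\Gamma_{ab}=(\operatorname{cov}(X^s_a,X^t_b))_{s,t}$ and $\Gamma_l=\Gamma_{ll}$, so that $\operatorname{tr}\Gamma_l\le\xi T$. Put $\mathcal A=\{l:\|\Gamma_l\|\le TH^{-\gamma}\}$. The claims of Steps 1 to 3 hold with probability tending to 1, uniformly over models.

*Step 1: every gene with $R_l\ge R$ is retained.* Here $\|\Gamma_l\|\le\xi T/R$ and $\|\Gamma_l\|_F^2\le\xi^2T^2/R$. For a unit vector $v$ we have $Y_l'v\sim N_T(0,\Gamma_l)$. Apply (F1) with $u=n\log(9H)$ on a $1/4$-net of at most $9^n$ unit vectors. With probability at least $1-2H^{-n}$,

$$\operatorname{sp}(Y_lY_l')\le2\|Y_lY_l'-(\operatorname{tr}\Gamma_l)I\|\le CT\Big(\sqrt{\frac uR}+\frac uR\Big)\le\frac{CnT\log(9H)}H\le\tau$$

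for large $H$. A union bound over genes applies because $pH^{-n}\to0$.

*Step 2: no gene outside $\mathcal A$ is retained.* Let $\lambda=\|\Gamma_l\|>TH^{-\gamma}$. Separating the top eigenvector of $\Gamma_l$ gives $Y_lY_l'=\lambda ZZ'+M$, where $Z\sim N_n(0,I)$ is independent of $M$. The function $\operatorname{sp}$ is a seminorm, and for $n\ge2$,

$$\operatorname{sp}(xx'-yy')=\|x-y\|\,\|x+y\|.$$

Fix $M$. If two values $x$ and $y$ of $Z$ both lead to retention, then $\|x-y\|\,\|x+y\|\le2\tau/\lambda$. All such values therefore lie in two balls of squared radius $\varrho^2=2nH^{2\gamma-1}$. Bounding the normal density by its maximum, each ball has probability at most $(e\varrho^2/n)^{n/2}$. For large $H$, the gene is thus retained with probability at most

$$2(2eH^{2\gamma-1})^{n/2}\le2H^{-(1-3\gamma)n/2}\le2p^{-1-0.4\varepsilon}.$$

*Step 3: $|\hat D(j,k|B)-D(j,k|B)|\le\delta$ whenever $B\cup\{j\}\subseteq\mathcal A$, with $k$ unrestricted.* The rows of the two determinants come from distinct individuals, so each block statistic is unbiased. It is a signed sum of boundedly many terms

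$$A=T^{-1}\sum_t\prod_iX^{t,i}_{a_i}X^{t,i}_{b_i},$$

with at most $2d+2$ independent factors and with every $a_i\in\mathcal A$. By Wick's formula, the covariance of a factor $X_aX_b$ between conditions $s$ and $t$ is

$$c^{st}=\Gamma_a^{st}\Gamma_b^{st}+\Gamma_{ab}^{st}\Gamma_{ab}^{ts}.$$

Since $\Gamma_{ab}=\Gamma_a^{1/2}O\Gamma_b^{1/2}$ for some $O$ with $\|O\|\le1$, we have $\|\Gamma_{ab}\|_F^2\le\|\Gamma_a\|_F\|\Gamma_b\|_F$. Hence

$$\sum_{s,t}|c^{st}|\le2\|\Gamma_a\|_F\|\Gamma_b\|_F\le2\xi^{3/2}T^2H^{-\gamma/2}.$$

The factors have bounded second moments, so the covariance of the products for $s$ and $t$ is at most $C\sum_i|c_i^{st}|$ in absolute value. Thus $\operatorname{var}A\le CH^{-\gamma/2}$.

By (F3) and Markov's inequality, for every fixed $K$ and large $H$, a block errs by more than $\delta$ with probability at most $H^{-K}$. There are $N\ge n/(4d+4)$ blocks. Taking $K=16(d+1)(d+2)$, the median errs with probability at most

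$$2^NH^{-KN/2}\le H^{-KN/4}\le p^{-2(d+2)}.$$

A union bound over the $O(p^{d+2})$ choices of $(j,k,B)$ proves the claim.

*Step 4: on these events, $E_R\subseteq\hat E\subseteq E$.* Suppose that $\{j,k\}$ is reported through $B$. Let $\beta^t$ and $\beta_B^t$ be the population coefficients of gene $j$ on all other genes and on $B$, padded with zeros, and put $v^t=\beta^t-\beta^t_B$. Then $(\Sigma^tv^t)_l$ vanishes for $l\in B$ and equals $\sigma^t_{jl|B}$ for other $l\ne j$. Therefore

$$\xi^{-1}\|v^t\|^2\le (v^t)'\Sigma^tv^t=\sum_{l\in\mathcal N_j\setminus B}v^t_l\sigma^t_{jl|B},\qquad\text{so}\qquad\|v^t\|^2\le\xi^2\sum_{l\in\mathcal N_j\setminus B}(\sigma^t_{jl|B})^2.$$

Put $\Delta_t=\det\Sigma^t_{BB}\in[\xi^{-d},\xi^d]$. Schur's determinant formula gives

$$D(j,l|B)=T^{-1}\sum_t\Delta_t^2(\sigma^t_{jl|B})^2,\qquad D(j,k|B\setminus\{k\})=T^{-1}\sum_t\Delta_t^2(\beta^t_{B,k})^2.$$

As $D(j,l|B)\le2\delta$, we obtain $T^{-1}\sum_t\|v^t\|^2\le2d\xi^{2d+2}\delta$. If $k\notin\mathcal N_j$, then $\beta_k^t=0$ and so $D(j,k|B\setminus\{k\})\le2d\xi^{4d+2}\delta$. By (5), this contradicts the report.

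Conversely, take an edge of $E_R$ with qualifying endpoint $j$, and let $B=\mathcal N_j$. All genes of $B\cup\{j\}$ are retained, and every $D(j,l|B)$ is zero. Moreover,

$$(\beta^t_{B,k})^2=(\rho^t_{jk})^2\,\omega^t_{kk}/\omega^t_{jj}\ge\xi^{-2}(\rho^t_{jk})^2,$$

so $D(j,k|B\setminus\{k\})\ge\xi^{-2d-2}\kappa^2$. By (5), the edge is reported. The statement for $E_*$ follows from $E_*\subseteq E_T$. ∎

### Lemma 2

*Let $P_\rho$ be the law of $m$ independent centered normal pairs $(x_i,y_i)$ with unit variances and correlation $\rho$, and let $r$ be the cosine of the angle between $x$ and $y$. In every model, the statistic $r^t$ of a triple $(j,k,S)$ has the law of $r$ under $P_\rho$ with $\rho=\rho^t_{jk|S}$. If $j$ lies in a decoupled component, then $r^1,\dots,r^T$ are independent.*

**Proof.** Condition on the columns $S$ of condition $t$, and write the residuals in an orthonormal basis of the $m$-dimensional orthogonal complement. Their coordinates are independent centered normal pairs with correlation $\rho^t_{jk|S}$. This proves the first claim and shows that the conditional law does not depend on the conditioning values.

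Now let $j$ lie in a decoupled component $\mathcal K$, and condition on the columns $S$ in all conditions. If $k\in\mathcal K$, the pairs of columns $(j,k)$ remain independent over $t$, with the conditional laws just used. If $k\notin\mathcal K$, condition also on column $k$ in all conditions. The residuals of $j$ are then independent over $t$ and spherically symmetric in the complement. In both cases the $r^t$ are conditionally independent with fixed laws, and hence independent. ∎

### Lemma 3

*Let $m\ge2$, $0<\kappa_0\le1/2$ and $h_0=P_0(|r|\ge1-1/m)$. For $|\rho|\ge\kappa_0$,*

$$P_\rho(|r|\ge1-1/m)\ge\tfrac12e^{m\operatorname{artanh}\kappa_0-2}\,h_0.$$

**Proof.** The cosine between $x$ and $\beta x+e$ increases with $\beta$. By this and symmetry, it suffices to bound $P_{\kappa_0}(r\ge1-1/m)$. Under $q_{\kappa_0}^{\otimes m}$, this event has probability $h_0/2$, and $\|x\|$, $\|y\|$ and $r$ are independent. Also,

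$$\|x-y\|^2=(\|x\|-\|y\|)^2+2\|x\|\|y\|(1-r).$$

We have $\mathbb E\|x\|^2=m(1+\kappa_0)$, and $\operatorname{var}\|x\|\le1+\kappa_0$ by the Gaussian Poincaré inequality. The conditional mean of $\|x-y\|^2$ on the event is therefore at most $4(1+\kappa_0)$. By (3) and Jensen's inequality, the conditional mean of the likelihood ratio is at least $\exp\{m\operatorname{artanh}\kappa_0-2\kappa_0/(1-\kappa_0)\}$. Finally, $2\kappa_0/(1-\kappa_0)\le2$. ∎

Call a triple *null* if $\rho^t_{jk|S}=0$ for all $t$, and *strong* if $T^{-1}\sum_t(\rho^t_{jk|S})^2\ge\kappa^2$. There are $O(p^{2d+2})$ triples. Equation (1) has two consequences.

- **(N)** If $\{j,k\}\notin E$ and $B=\mathcal N_j$, every triple with $S\supseteq B$ is null.
- **(S)** If $\{j,k\}$ is strong, then for every $B$ the triple with $S=(B\cup\mathcal N_j)\setminus\{k\}$ is strong.

### Proof of Theorem 2

Part (a) follows from Proposition 1 and Lemma 1.

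For (b), put $z=\operatorname{artanh}\kappa$. Choose $\delta\in(0,1)$ with $(1-\delta)^5(1+\varepsilon)>1$, and define $\kappa_0$ by $\operatorname{artanh}\kappa_0=(1-\delta)z$. Set

$$h_1=\tfrac18(\kappa^2-\kappa_0^2)\,e^{(1-\delta)mz-2}\,h_0,$$

and fix $m\ge2$ so large that

$$(1-\delta)\log(h_1/h_0)-\log2\ge(1-\delta)^3z(m+2d).\tag{6}$$

In particular, $h_1>h_0$. Let $h=\mathbb Eg$. A null triple has $h=h_0$. A strong triple has $|\rho^t_{jk|S}|\ge\kappa_0$ in at least a fraction $\kappa^2-\kappa_0^2$ of the conditions, so $h\ge4h_1$ by Lemmas 2 and 3.

Let $N_1$ and $N_2$ be the numbers of blocks in steps 1 and 3 of Algorithm 2. Both are at least a constant multiple of $\log p$, and $N_2(m+2d)\ge(1-\delta)^2n$ for large $p$.

*False edges.* Condition on the first $N_1$ blocks, which leave at most $dp$ candidates. If a candidate is not an edge, its triple $(j,k,S(\mathcal N_j))$ is null by (N). Markov's inequality gives $\Pr(g\ge h_1)\le h_0/h_1$ in each remaining block, whatever the dependence between conditions. The blocks are independent, so by (6) the candidate is reported with probability at most

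$$2^{N_2}(h_0/h_1)^{(1-\delta)N_2}\le e^{-(1-\delta)^5zn}=o(1/p).$$

*Missed edges.* Consider the triples whose gene $j$ lies in a decoupled component. By Lemma 2 and Hoeffding's inequality, $|\hat h-h|>h_1$ has probability at most $2e^{-2N_1Th_1^2}$. If $h\ge2h_1$, the probability that $g<h_1$ in more than $\delta N_2$ of the remaining blocks is at most $2^{N_2}e^{-2\delta N_2Th_1^2}$. As $T\to\infty$, both bounds are smaller than any power of $1/p$, so we may assume that neither event occurs for any such triple.

By (N), only neighbors of $j$ can then be its candidates, so none is discarded. By (S), every strong edge at $j$ is a candidate. Its selected triples have $h\ge2h_1$, and it is therefore reported. ∎

### Lemma 4

*Let $V$ and $W$ be $N\times T$ matrices whose $2N$ rows are independent, centered and of norm at most 1. Let $L\ge1$, and define $U$ and $\Psi$ by (4). For an absolute constant $C_0\ge1$,*

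$$\Pr(U>C_0\Psi)\le48N^2e^{-L}.$$

The inequality of Giné et al. (2000) for such sums uses population norms. Here the threshold must be observable, and we obtain it by the classical ghost-sample argument.

**Proof.** Draw two independent copies of each row, and stack them into $2N\times T$ matrices $\bar V$ and $\bar W$. Let independent fair signs decide which copy enters $V$ or $W$, and which enters a ghost matrix $\tilde V$ or $\tilde W$. Put $\tilde U=\mathbf 1'(V-\tilde V)(W-\tilde W)'\mathbf 1$.

Given $\bar V$ and $\bar W$, this is a bilinear form in the signs. Its matrix has Frobenius norm at most $2\|\bar V\bar W'\|_F$ and operator norm at most $2\|\bar V\|\|\bar W\|$. By (F1), with probability at least $1-2e^{-L}$,

$$\tilde U\le C\big(\sqrt L\,\|\bar V\bar W'\|_F+L\|\bar V\|\|\bar W\|\big).\tag{7}$$

Suppose that numbers in $[0,b]$ with total $x$ are paired, and that one is chosen at random from each pair. If $X$ is the chosen sum, the Chernoff bound gives $\Pr(X\le x/4)\le e^{-x/(16b)}$. Thus $x\le4X+16bL$ with probability at least $1-e^{-L}$. We apply this to:

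- the squared projections of the rows of $\bar V$ on its top right singular vector, and likewise for $\bar W$;
- the numbers $\|\bar Wv\|^2$, as $v$ runs over the rows of $\bar V$;
- the numbers $\|Vw\|^2$, as $w$ runs over the rows of $\bar W$, conditionally on $V$.

With probability at least $1-4e^{-L}$, this gives

$$\|\bar V\|^2\le4\|V\|^2+16L,\qquad\|\bar W\|^2\le4\|W\|^2+16L,$$
$$\|\bar V\bar W'\|_F^2\le4\|V\bar W'\|_F^2+16L\|\bar W\|^2,\qquad\|V\bar W'\|_F^2\le4\|VW'\|_F^2+16L\|V\|^2.$$

Substituting in (7) and using $x\le1+x^2$, we find $\Pr(\tilde U>C_0\Psi/2)\le6e^{-L}$ for an absolute $C_0\ge1$.

Finally, $\mathbb E(\tilde U\mid V,W)=U$ and $\tilde U\le4N^2$. On the event $U>C_0\Psi$ we have $U\ge1$, and hence $\Pr(\tilde U>U/2\mid V,W)\ge1/(8N^2)$. Therefore $\Pr(U>C_0\Psi)\le8N^2\cdot6e^{-L}$. ∎

### Proof of Theorem 3

**(a)** If $n\le cn_*$, then $n$ is at most $3c$ times one of the three terms of $n_*$. For the term $(\log p)/\kappa$, use $Q_2$, Lemma 1 and $\operatorname{artanh}\kappa\le2\kappa$.

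For the other two terms we use the usual random-sign mixture. Let all variables be independent standard normal under $Q$. Under $P$, take independent conditions with correlations $u_t\kappa$, averaged over uniform signs $u_t$. Since $\int\varphi_\rho\varphi_{\tilde\rho}/\varphi_0=(1-\rho\tilde\rho)^{-1}$,

$$\log\{1+\chi^2(P\|Q)\}=T\Big\{\log\cosh\big(n\operatorname{artanh}(\kappa^2)\big)-\frac n2\log(1-\kappa^4)\Big\}\le CT\min(n\kappa^2,n^2\kappa^4).$$

For small $c$ this is at most $\frac12\log p$. Then (F4) gives $\alpha\ge p^{-1/2}/2$, and Lemma 1 applies.

**(b)** Run Algorithm 3 with $N=\lceil C_1n_*\rceil$, where $C_1$ is large and depends only on $d$. Ignore any surplus individuals. Then $N\ge L$. Also $N^2\le p^5$ for large $p$, because $\kappa\ge1/p$.

By Lemma 2 and the arcsine formula for normal signs, every row of $V$ and $W$ has mean $\mu$, where $\mu_t=T^{-1/2}(2/\pi)\arcsin\rho^t_{jk|S}$. For null triples $\mu=0$. By Lemma 4, the probability that any null triple has $U>C_0\Psi$ is $O(p^{2d+2}p^5e^{-L})=o(1)$. By (N), no false edge is reported otherwise.

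Now let $j$ lie in a decoupled component, and put $\theta=\|\mu\|^2\le1$. By Lemma 2, the matrices $V_0=V-\mathbf 1\mu'$ and $W_0=W-\mathbf 1\mu'$ have independent centered entries bounded by $2/\sqrt T$. Write

$$U=(N\mu+V_0'\mathbf 1)'(N\mu+W_0'\mathbf 1).$$

Hoeffding's inequality for the linear terms and (F1) for the bilinear term give, with probability $1-O(e^{-L})$,

$$|U-N^2\theta|\le CN\big(\sqrt{N\theta L/T}+\sqrt{L/T}+L/T\big).\tag{8}$$

By (F2), $\|V\|^2+\|W\|^2\le C(N\theta+1+N/T)$ with probability $1-O(e^{-L})$. For a fixed $w$ of norm at most 1, (F1) gives $\|V_0w\|^2\le CN/T$ with probability at least $1-2e^{-2N}$, and likewise for $W_0$. Apply this to $W_0\mu$ and, conditionally on $W$, to each of its $N$ rows. Since

$$VW'=\theta\mathbf 1\mathbf 1'+\mathbf 1(W_0\mu)'+V_0W',$$

we obtain $\|VW'\|_F\le N\theta+CN/\sqrt T$ with probability $1-O(e^{-L})$.

A strong triple has $\theta\ge\kappa^2/3$. Combining the bounds,

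$$\frac{C_0\Psi+|U-N^2\theta|}{N^2\theta}\le C\Big\{\frac LN+\frac{L^2}{N^2\theta}+\frac{\sqrt{L/T}+L/T}{N\theta}+\sqrt{\frac L{NT\theta}}\Big\}.$$

For large $C_1$ the right side is below 1, so $U>C_0\Psi$. A union bound over triples and (S) show that every edge of $E_*$ is reported.

**(c)** Use only the genes $j$ known to lie in decoupled components. Take $N=\lceil C_1n_0\rceil$, and replace the rule $U>C_0\Psi$ by $U>N^2\kappa^2/6$. Inequality (8) does not require $N\ge L$. For large $C_1$ it shows that, with probability tending to 1, all strong triples at these genes satisfy the new rule and no null triple does. The conclusion follows from (N) and (S). ∎
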